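# What Does Latent Supervised Clustering Estimate? Sharp Thresholds for Fusing the Regression Coefficients of Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Subgroup analysis asks how covariate effects differ among patients. Latent supervised clustering gives each subject its own intercept and slopes, and fuses those of nearest neighbors. Neighbors have almost the same covariates, so it is unclear whether the method can tell a change of slope from a change of intercept. We find its large-sample limit under a uniform design. The fitted values are consistent, but the coefficients are consistent above, and inconsistent below, a threshold for the ratio of within-subgroup to between-subgroup weights. This threshold does not depend on the sample size, the noise, or the loss. Under a mild sign condition, the only smooth boundaries that constant weights can recover are minimal surfaces. If two subgroups, neither exponentially small, differ in $q$ slopes, the threshold is at least of order $\sqrt q$ for every boundary. This order is attained, and no choice of norm removes the growth with dimension. Constant weights are inconsistent in at least seven of the eight simulation designs used to introduce the method. In the simplest, they reverse the sign of a subgroup's effect, and adaptive reweighting leaves them unchanged. One additional convex term makes the limiting error arbitrarily small without a pilot estimate.

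**KEYWORDS** Adaptive weights; Continuum limit; Fusion penalty; Minimal surface; Subpopulation identification; Total variation

## 1. Introduction

A subgroup analysis helps a clinician only if the effects it reports are right. A model can predict every patient's outcome well and still attribute that outcome to the wrong covariates. The risk is greatest when each patient has a separate coefficient vector. One response then constrains only one linear combination of the coefficients, and a penalty decides the rest.

Pairwise fusion is a popular penalty of this kind. Ma and Huang (2017) used a concave version to cluster subject-specific intercepts. Hand and Joshi (2018) fused whole coefficient vectors over the complete graph, and proved exact recovery for noiseless data under separation and balance conditions. Li and Sang (2019) and Jung and Tran (2019) gave sufficient conditions for accurate estimation when a spatial or network graph is supplied along with the covariates.

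Chen, Tran-Dinh, Kosorok, and Liu (2021) proposed latent supervised clustering (LSC), which builds a nearest-neighbor graph from the data. They used an $\ell_1$ fusion penalty, with adaptive weights to reduce bias and a cap to keep the weights finite. In their simulations, the same covariates enter the regression, determine the subgroups, and locate the neighbors. This raises a question that an external graph does not. *If fused subjects have nearly identical covariates, can fusion identify their slopes?*

Theory for nearest-neighbor total variation does not settle this. Padilla et al. (2020) and Ye and Padilla (2021) obtained rates for the regression function. García Trillos and Slepčev (2016) and García Trillos (2019) derived continuum limits of graph total variation, and we follow their approach. In those works each vertex carries one unknown. The closest problem arises in signal processing, where Nir and Bruckstein (2007) penalized the total variation of local intercepts and slopes. Shem-Tov et al. (2013) found that these parameters can be poorly recovered. Giryes, Elad, and Bruckstein (2015) noted that no recovery guarantee was known for that formulation and turned to $\ell_0$ methods. The possibility of failure is therefore known. To our knowledge, there has been no characterization of when it occurs.

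This article makes three contributions. First, we identify the limit of LSC and obtain a sharp consistency threshold for the contrast of its weights. Second, we relate the threshold to the curvature of the subgroup boundary and to the number of heterogeneous slopes, compute it exactly in some cases, and bound it from below for every norm. Adaptive weights turn out to be needed for identification itself. Third, we show that a term taken from total generalized variation can replace them.

Section 2 describes the model and estimators, and Section 3 states the main results. Section 4 applies them to the examples of Chen et al. (2021). Section 5 discusses their scope. All proofs are in the supplementary materials at the end.

## 2. Methodology

Let $u_1,u_2,\ldots$ be independent and uniform on $\Omega=(-L,L)^d$, and write $x=x(u)=(1,u^T)^T$, with coordinates numbered $0,\ldots,d$. The subgroups are disjoint nonempty open sets $\Omega_1,\ldots,\Omega_K\subset\Omega$ of finite perimeter, with $K\ge2$. Their boundary $\Gamma=\Omega\setminus\bigcup_r\Omega_r$ has volume zero. The coefficient field $\beta^*$ takes distinct values $b_r\in\mathbb R^{d+1}$ on the sets $\Omega_r$. We observe

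$$y_i=f(u_i)+\varepsilon_i,\qquad f(u)=x(u)^T\beta^*(u), \tag{1}$$

where the errors are iid and independent of the covariates. Any homogeneous effects are taken as known and subtracted. The model is identifiable, because the slopes of $\beta^*$ equal $\nabla f$ off $\Gamma$.

Write $i\sim j$ if either of $u_i,u_j$ is among the $m$ nearest neighbors of the other. Sums over $i\sim j$ run over ordered pairs. The LSC estimator $\hat\beta$ is any minimizer of

$$\sum_{i=1}^n\ell(y_i-x_i^T\beta_i)+\lambda_n\sum_{i\sim j}w_{ij}\|\beta_i-\beta_j\|. \tag{2}$$

Here $\|\cdot\|$ is the $\ell_1$ norm unless stated otherwise, and $|\cdot|$ denotes Euclidean length or volume. Given a pilot $\tilde\beta$ and a cap $B_w$, Chen et al. (2021) use

$$w_{ij}=\min\{B_w,\ \|\tilde\beta_i-\tilde\beta_j\|^{-1}\}. \tag{3}$$

A common factor in the weights can be absorbed into $\lambda_n$. We call weights *ideal with contrast* $\kappa\ge1$ if each of the following holds with probability tending to one:

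- all weights lie in $[1,\kappa]$, and edges joining different subgroups have weight 1;
- for any fixed compact subset of $\Omega\setminus\Gamma$, edges with both ends in it have weight $\kappa$.

For ideal weights with $\kappa>1$, we also assume that each $\Omega_r$ has Lipschitz boundary. Constant weights are the case $\kappa=1$. For $K=2$, rule (3) with the perfect pilot $\tilde\beta=\beta^*$ is ideal with

$$\kappa=\max\{1,\ B_w\|b_1-b_2\|\}. \tag{4}$$

We also study an estimator without weights, which minimizes

$$\sum_{i=1}^n\ell(y_i-x_i^T\beta_i)+\lambda_n\sum_{i\sim j}\Big\{\|\beta_i-\beta_j\|+\alpha\,|x_j^T(\beta_i-\beta_j)|\Big\}. \tag{5}$$

The added *agreement term* asks neighboring models to make the same prediction at the same point. It is the first-order term of the nonlocal total generalized variation of Ranftl, Bredies, and Pock (2014); see also Bredies, Kunisch, and Pock (2010). Our contribution is to determine its effect on the coefficients.

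Let $h$ be the radius of a ball of volume $m|\Omega|/n$, and put $\delta_n=(h+n^{-1/2})\log n$. The model is fixed as $n\to\infty$, and we assume the following throughout.

- **(C1)** $m/\log n\to\infty$ and $\delta_n\to0$.
- **(C2)** Either $\ell(t)=t^2/2$ and the errors are centered and sub-Gaussian, or $\ell$ is the check loss at level $\tau\in(0,1)$, $P(\varepsilon_i<0)=\tau$, and the errors have a positive density near zero.
- **(C3)** $\lambda_nmh/\delta_n\to\infty$ in probability.

The tuning parameter may depend on the data. Condition (C3) says that the penalty dominates the noise.

## 3. Asymptotic Theory

### 3.1. Model Reformulation

Let $BV$ denote the fields of bounded variation on $\Omega$. For any norm, let $\|D_z\beta\|$ be the variation measure of the derivative of $\beta$ in direction $z$, and define

$$V(\beta;A)=\frac1{c_d}\int_{|z|\le1}\|D_z\beta\|(A)\,dz,\qquad c_d=\int_{|z|\le1}|z_1|\,dz .$$

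Write $V(\beta)=V(\beta;\Omega)$. For the $\ell_1$ norm, $V(\beta;A)=\sum_k|D\beta_k|(A)$ is the sum of the total variations of the coordinates. On a Lipschitz hypersurface, $V$ is the surface integral of the norm of the jump.

Many fields represent the same regression function. Put

$$\mathcal F=\{\beta\in BV:\ x^T\beta=f\text{ a.e.}\},\qquad F_\kappa(\beta)=V(\beta;\Gamma)+\kappa V(\beta;\Omega\setminus\Gamma).$$

Call $g\in BV$ a *null field* if $x^Tg=0$ a.e. Define

$$\kappa^*=\sup_{g\ne0\text{ null}}\frac{V(\beta^*;\Gamma)-V(\beta^*+g;\Gamma)}{V(g;\Omega\setminus\Gamma)},\qquad \kappa_0=\frac{V(\beta^*)}{\inf_{\mathcal F}V}. \tag{6}$$

The first denominator is positive, since a locally constant null field vanishes. We call $\kappa^*$ the *critical contrast*. It is an analog of the null space constant in compressed sensing (Cohen, Dahmen, and DeVore 2009). The statements $\kappa^*>1$ and $\kappa_0>1$ are equivalent: each says that $\beta^*$ does not minimize $V$ on $\mathcal F$.

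Write $\|\theta\|_n=n^{-1}\sum_i\|\theta_i\|$ and $\|\theta\|_P=|\Omega|^{-1}\int_\Omega\|\theta\|$, using the absolute value for scalar fields. We call $\hat\beta$ *consistent* if $\|\hat\beta-\beta^*\|_n\to0$ in probability. We call it *inconsistent* if $P(\|\hat\beta-\beta^*\|_n>\epsilon_0)\to1$ for some $\epsilon_0>0$.

For fields $\theta^n$ on the sample, $\theta^n\to\theta$ means that for every $\epsilon>0$ some $\phi\in C(\bar\Omega)$ satisfies $\|\theta-\phi\|_P<\epsilon$ and $\limsup\|\theta^n-\phi\|_n<\epsilon$. We say that $\hat\beta$ *approaches* a set $\mathcal M$ if every subsequence has a further subsequence along which, almost surely, $\hat\beta$ is relatively compact with all limits in $\mathcal M$. For $\mathcal M=\{\beta^\circ\}$, this means $\|\hat\beta-\beta^\circ\|_n\to0$ in probability.

### 3.2. Convergence Properties

**Theorem 3.1.** Consider (2) with any norm. In (a)–(c), let the weights be ideal with contrast $\kappa$.

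(a) If $\lambda_nmh\to0$ in probability, then $\|x^T\hat\beta-f\|_n\to0$ in probability, and $\hat\beta$ approaches the set of minimizers of $F_\kappa$ on $\mathcal F$.

(b) If in addition $\kappa>\kappa^*$, then $\hat\beta$ is consistent.

(c) If $\kappa<\kappa^*$, then $\hat\beta$ is inconsistent for every tuning rule satisfying (C3).

(d) If $\kappa<\kappa_0$, the conclusion of (c) holds for arbitrary data-dependent weights in $[1,\kappa]$.

*Remark 1.* Suppose $K=2$ and $\kappa^*>1$. By (4), even a perfect pilot fails when $\|b_1-b_2\|<\kappa^*/B_w$. The cap therefore sets a resolution limit that does not shrink with $n$. By (a), the fitted values remain consistent when this happens.

*Remark 2.* Without noise, (c) and (d) hold for both losses and every choice of $\lambda_n>0$.

### 3.3. Evaluating the Critical Contrast

#### 3.3.1. The Shape of the Boundary

Put $a=b_1-b_2$. Call $u_0\in\bar\Omega$ *mixed* if $a_kx_k(u_0)>0>a_lx_l(u_0)$ for some $k,l\in\{0,\ldots,d\}$. If $q$ slopes differ, the points that are not mixed occupy at most a fraction $2^{1-q}$ of the cube.

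**Theorem 3.2.** Let $u_0$ be mixed.

(a) Suppose that $u_0\in\Gamma$, and that near $u_0$ the boundary is a $C^2$ hypersurface separating $\Omega_1$ from $\Omega_2$. If its mean curvature at $u_0$ is nonzero, then $\kappa^*>1$.

(b) Suppose that near $u_0\in\partial\Omega$ the set $\Omega_1$ is a wedge of angle $\vartheta<\pi/2$, with $u_0$ on its edge, one face in $\partial\Omega$, and the other face bordering $\Omega_2$. Then $\kappa^*\ge1/\sin\vartheta$.

Constant weights can thus be consistent only if the smooth, mixed part of the boundary is a minimal surface. Ordinary total variation denoising has no such restriction, because the loss holds the boundary in place as the penalty vanishes. In LSC, a part of the jump that is orthogonal to $x$ can detach and move to a smaller surface without changing any fitted value.

#### 3.3.2. The Number of Heterogeneous Slopes

When many slopes differ, flat boundaries fail too.

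**Theorem 3.3.** Let there be two Lipschitz subgroups that differ in $q\ge1$ slopes.

(a) There is an absolute constant $c>0$ with the following property. If both subgroups have probability at least $\exp(-cq)$, then
$$\kappa^*\ge c\sqrt q$$
for every boundary, every $L$, and every $d\geq q$.

(b) If $\Gamma=\{u\in\Omega:u_1=0\}$ and the intercepts also differ, then
$$\sqrt q/L\ \le\ \kappa^*\ \le\ \max\{\sqrt q/L,\ \sqrt q+1+L\}.$$
In particular, $\kappa^*=\sqrt q/L$ whenever $(1-L)\sqrt q\ge L(1+L)$.

Part (b) shows that the order in (a) is optimal. Neither bound depends on the sizes of the differences.

#### 3.3.3. Other Norms

One might try the Euclidean norm, or a different scaling of each coefficient. No such choice avoids the growth with dimension.

**Theorem 3.4.** Let $d\ge2$, and take any norm on $\mathbb R^{d+1}$. Among models with two subgroups separated by a hyperplane through the origin, there is one with
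$$\kappa^*\ge\frac{\sqrt2\,(d-1)}{\pi\sqrt d},$$
and there is one with $\kappa_0\ge\sqrt d/(1+\pi/\sqrt2)>0.31\sqrt d$.

The first bound exceeds 1 for $d\ge7$. Hence, with seven or more covariates, every norm with constant weights is inconsistent for some pair of equally large, linearly separated subgroups. The second bound applies to all data-dependent weights, through Theorem 3.1(d).

### 3.4. Convergence With the Agreement Term

Let $v$ and $v^*$ denote the slope parts of $\beta$ and $\beta^*$. On $\mathcal F$, the agreement term converges, up to an additive constant, to the $L^1$ distance from the true slopes.

**Theorem 3.5.** Let $\alpha>0$, and let $\lambda_nmh\to0$ in probability. The estimator (5) approaches the set of minimizers on $\mathcal F$ of
$$V(\beta)+\alpha\int_\Omega|v-v^*|. \tag{7}$$

(a) For every subgroup structure,
$$\|\hat\beta-\beta^*\|_n\le\frac{(1+L)\sqrt d\;V(\beta^*)}{\alpha|\Omega|}+o_P(1).$$

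(b) Suppose that $\Gamma$ is a finite disjoint union of compact $C^2$ hypersurfaces without boundary in $\Omega$, or is the hyperplane of Theorem 3.3(b). Then $\hat\beta$ is consistent for every sufficiently large fixed $\alpha$.

## 4. Analysis of the Examples

We now consider the simulation designs of Chen et al. (2021), which have $L=2$.

### 4.1. One Covariate

Their Example 1 has $f(u)=|u-1|$, with $\beta^*=(1,-1)$ for $u<1$ and $\beta^*=(-1,1)$ for $u>1$. Define

$$\beta^\circ(u)=\begin{cases}(1,\,-1),&u\le1,\\(1,\ 1-2/u),&u>1.\end{cases}$$

**Proposition 4.1.** In this example, let $\lambda_nmh\to0$ in probability.

(a) We have $\kappa^*=\kappa_0=4$. For ideal weights with $\kappa<4$, $\|\hat\beta-\beta^\circ\|_n\to0$ in probability.

(b) For the check loss with constant weights, $\max_i\|\hat\beta_i-\beta^\circ(u_i)\|\to0$ in probability. Consequently, for every fixed $B_w$, rule (3) with $\tilde\beta=\hat\beta$ returns constant weights with probability tending to one.

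(c) The estimator (5) is consistent if $\alpha>3/(2\log2)$ and inconsistent if $\alpha<3/(2\log2)$.

The true slope in the second subgroup is $+1$, whereas the limiting slope $1-2/u$ is negative throughout that subgroup. By (a), no weights with contrast below 4 are consistent, however they are chosen. By (b), reweighting can stabilize at the wrong answer for any fixed cap.

### 4.2. Several Covariates

Table 1 applies Theorem 3.2 to six more examples. Together with Proposition 4.1, it shows that constant weights are inconsistent in seven of the eight designs. In the remaining Example 3 only the intercept differs, and we make no claim about it.

**Table 1.** Boundary points at which Theorem 3.2 applies.

| Example | $u_0$ | Indices of opposite sign | Obstruction | Conclusion |
|---|---|---|---|---|
| 2 | $(2,-2)$ | 0, 1 | Wedge, $\sin^2\vartheta=1/2$ | $\kappa^*\ge\sqrt2$ |
| 4 | $(-\frac12,-\frac12,2)$ | 0, 1 | Wedge, $\sin^2\vartheta=2/3$ | $\kappa^*\ge\sqrt{3/2}$ |
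| 5 | $(\sqrt2,-\sqrt2,0,0,0)$ | 1, 2 | Curvature | $\kappa^*>1$ |
| 6 | $(-1,0,\frac32,0,\frac{13}8-\log5)$ | 0, 1 | Curvature | $\kappa^*>1$ |
| 7 | $(1,-1,0,0,0)$ | 1, 2 | Curvature | $\kappa^*>1$ |
| 8 | $(-1,\log\frac32,0,\ldots,0)$ | 1, 2 | Curvature | $\kappa^*>1$ |

NOTE: The boundaries in Examples 5, 7, and 8 are cylinders over curves of nonzero curvature. In Example 6, the defining function $\Phi$ has $|\nabla\Phi|^2\Delta\Phi-\nabla\Phi^T(\nabla^2\Phi)\nabla\Phi=16.4575\neq0$ at $u_0$.

## 5. Discussion

When the fusion graph is built from the regressors, LSC selects the representation of the regression function with the least weighted total variation. The critical contrast determines whether this is the true subgroup structure. For ideal weights, the cap should grow at least like the square root of the number of heterogeneous slopes, relative to the inverse separation. Stabilized weights do not by themselves show that the subgroups have been found.

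Our results assume a uniform design and $m\gg\log n$. They give limits rather than rates, and Theorem 3.1(b)–(c) leaves out the case $\kappa=\kappa^*$. They do not contradict the simulations of Chen et al. (2021), which use $m=10$ and a local regression pilot whose contrast may be large. We have not seen the consistency theory in their supplement and do not rely on it. Whether that particular pilot supplies enough contrast in the right places remains open.

## Supplementary Materials

Constants $C$ do not depend on $n$. We use the standard compactness, lower semicontinuity, Poincaré, trace, and coarea theorems for $BV$ (Ambrosio, Fusco, and Pallara 2000, chap. 3). We also use their Proposition 3.21: a $BV$ field on a bounded Lipschitz open set $U$ has a $BV$ extension to $\mathbb R^d$ whose derivative does not charge $\partial U$.

### A.1. From the Graph to the Cube

Put $Z_n=c_dn^2h^{d+1}/|\Omega|^2$, a constant multiple of $nmh$. Define

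$$T_n(\theta;U)=Z_n^{-1}\sum_{i\sim j;\ u_i,u_j\in U}\|\theta_i-\theta_j\|,\qquad T_n(\theta)=T_n(\theta;\Omega).$$

Let $\mathcal P_\eta$ be the coarsest dyadic partition of $\Omega$ into cubes of diameter at most $\eta h$. By (C1), Chernoff's bound, and the Borel–Cantelli lemma, the following holds almost surely for each rational $\eta>0$: uniformly over $Q\in\mathcal P_\eta$, the cube $Q$ contains $(1+o(1))n|Q|/|\Omega|$ sample points. Approximating balls by cubes, we obtain, for every $\eta\in(0,1)$ and large $n$:

- all pairs within distance $(1-\eta)h$ are edges;
- all edges have length at most $3h$, and all degrees are at most $Cm$;
- an edge longer than $(1+\eta)h$ has both ends within $5h$ of $\partial\Omega$.

The *histogram* of a field on the sample equals its sample mean on each cube. Write $\bar\theta$ for the histogram on $\mathcal P_{1/4}$.

The convergence $\theta^n\to\theta$ is preserved by sums and by multiplication by continuous functions. It implies $\|\theta^n\|_n\to\|\theta\|_P$, and $L^1$ convergence of the histograms on each $\mathcal P_\eta$. These facts follow by comparison with a continuous $\phi$. By the strong law, the sampled values of a fixed integrable field converge to that field almost surely.

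Parts (i), (ii), and (iv) of the next lemma are local, vector-valued versions of the results of García Trillos (2019). We prove them directly.

**Lemma A.1.** Statements (i)–(iii) hold almost surely, the inequalities in (i) and (iii) for all large $n$.

(i) For every $\theta$, $\|\theta-\bar\theta\|_n\le ChT_n(\theta)$ and $V(\bar\theta)\le CT_n(\theta)$. Hence any sequence with $T_n(\theta^n)+\|\theta^n\|_n$ bounded has a subsequence converging to a $BV$ field.

(ii) If $\theta^n\to\theta\in BV$ along a subsequence, then along it $\liminf T_n(\theta^n;U)\ge V(\theta;U)$ for every open $U\subset\Omega$.

(iii) Let $\xi_i$ be iid, centered, sub-Gaussian, and independent of the covariates. For all $e\in\mathbb R^n$,
$$\Big|n^{-1}\sum_i\xi_ie_i\Big|\le C\delta_n\{T_n(e)+\|e\|_n\}.$$

(iv) For fixed $\theta\in BV$ and Lipschitz open $U\subset\Omega$, $T_n(\theta;U)\to V(\theta;U)$ in probability.

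*Proof.* (i) Points in equal or adjacent cubes of $\mathcal P_{1/4}$ are joined, and each cube contains of order $m$ points. Jensen's inequality gives
$$\|\theta-\bar\theta\|_n\le C(nm)^{-1}Z_nT_n(\theta),\qquad V(\bar\theta)\le Ch^{d-1}m^{-2}Z_nT_n(\theta).$$
These are the stated bounds. Apply $BV$ compactness to $\bar\theta^n$.

(ii) Let $\tilde\theta^n$ be the histogram on $\mathcal P_\eta$, and let $U'$ be open with compact closure in $U$. For $u\in U'$ and $|z|\le1-3\eta$, the cubes containing $u$ and $u+hz$ lie in $U$ and are completely joined. By Jensen's inequality,
$$T_n(\theta^n;U)\ge\frac{1-o(1)}{c_d}\int_{|z|\le1-3\eta}\int_{U'}\frac{\|\tilde\theta^n(u+hz)-\tilde\theta^n(u)\|}{h}\,du\,dz .$$
The difference quotients converge to $D_z\theta$ as distributions. So the inner integral has lower limit at least $\|D_z\theta\|(U')$. Apply Fatou's lemma, and let $\eta\downarrow0$ and $U'\uparrow U$.

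(iii) A union bound and the Borel–Cantelli lemma give $\max_i|\xi_i|\le C\sqrt{\log n}$. They also bound the absolute mean of the $\xi_i$ in each dyadic cube of level $l$ by $C(2^{ld}\log n/n)^{1/2}$, for all levels up to the level $J\le C\log n$ of $\mathcal P_{1/4}$.

By (i), $e-\bar e$ contributes at most $Ch\sqrt{\log n}\,T_n(e)$. Let $\Pi_l$ denote Lebesgue averaging at level $l$, so that $\bar e=\Pi_0\bar e+\sum_{l=1}^J(\Pi_l-\Pi_{l-1})\bar e$. The Poincaré inequality gives $\int|(\Pi_l-\Pi_{l-1})\bar e|\le C2^{-l}T_n(e)$. Thus $\bar e$ contributes at most
$$C\sqrt{\log n/n}\,\Big\{\|e\|_n+T_n(e)\sum_{l\le J}2^{l(d/2-1)}\Big\}.$$
For $d=1$ the sum is bounded. For $d\ge2$, each summand times $\sqrt{\log n/n}$ is at most $Ch\sqrt{\log n/m}\le Ch$.

(iv) Extend $\theta|_U$ as described above. Eventually $T_n(\theta;U)\le T_n'$, where $T_n'$ is the analogous sum over two sets of pairs in $U$: those within distance $(1+\eta)h$, and those within distance $3h$ that lie within $5h$ of $\partial\Omega$. We use the translation bound
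$$\int_A\|\theta(u+hz)-\theta(u)\|\,du\le h\|D_z\theta\|\big(\{u:\operatorname{dist}(u,A)\le h|z|\}\big).$$
Since $\bar U\cap\partial\Omega\subset\partial U$, the expected contribution of the second set tends to zero. Hence $\limsup\mathrm ET_n'\le(1+\eta)^{d+1}V(\theta;U)$.

By (ii), $\liminf T_n'\ge V(\theta;U)$ almost surely, so $\mathrm E\{V(\theta;U)-T_n'\}_+\to0$. Therefore $\limsup\mathrm E|T_n'-V(\theta;U)|\le C\eta$. Markov's inequality, $\eta\downarrow0$, and (ii) finish the proof. ∎

We treat (2) and (5) together by setting
$$R_n(\beta)=Z_n^{-1}\sum_{i\sim j}\big\{w_{ij}\|\beta_i-\beta_j\|+\alpha|x_j^T(\beta_i-\beta_j)|\big\},\qquad \alpha\ge0,$$
$$R(\beta)=F_\kappa(\beta)+\alpha\int_\Omega|v-v^*|+\alpha|Df|(\Gamma).$$

**Lemma A.2.** Let the weights be ideal. For fixed $\beta\in\mathcal F$, $R_n(\beta)\le R(\beta)+o_P(1)$. Along any subsequence on which the weight conditions eventually hold, $\beta^n\to\beta\in\mathcal F$ implies $\liminf R_n(\beta^n)\ge R(\beta)$, almost surely. If $\alpha=0$, the latter holds for every limit $\beta\in BV$.

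*Proof.* For open $U$ with compact closure in $\Omega\setminus\Gamma$, the weighted part of $R_n$ lies between
$$T_n+(\kappa-1)T_n(\,\cdot\,;U)\quad\text{and}\quad T_n+(\kappa-1)\sum_rT_n(\,\cdot\,;\Omega_r).$$
Since $F_\kappa=V+(\kappa-1)V(\,\cdot\,;\Omega\setminus\Gamma)$, Lemma A.1(ii) and (iv) handle this part.

For the agreement part, put $f_i=x_i^T\beta_i$ and note that
$$x_j^T(\beta_i-\beta_j)=f_i-f_j+(u_j-u_i)^Tv_i .$$
Given $\epsilon>0$, cut $\Omega$ into finitely many open boxes $U$ along hyperplanes not charged by $|Df|$. Choose them, and constants $v_U$, so that $\sum_U\int_U|v-v_U|\le\epsilon$.

On edges inside the boxes, replace $v_i$ by $v_U$. This changes the normalized sum by at most $C\epsilon+o(1)$, and turns it into $\sum_UT_n(x^T\beta^n-u^Tv_U;U)$. By Lemma A.1(ii), the lower limit of the agreement part is at least $|Df-v\,du|(\Omega)-C\epsilon$.

For fixed $\beta\in\mathcal F$, Lemma A.1(iv) gives the matching upper bound inside the boxes. Edges between boxes contribute at most
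$$T_n(f)-\sum_UT_n(f;U)+\frac Cn\sum_i|v(u_i)|\,I\Big\{\operatorname{dist}\Big(u_i,\bigcup_U\partial U\Big)\le3h\Big\}=o_P(1).$$
Finally, $Df=v^*du$ off the null set $\Gamma$, so $|Df-v\,du|(\Omega)=\int|v-v^*|+|Df|(\Gamma)$. ∎

### A.2. Proofs of Theorems 3.1 and 3.5

Put $g=\hat\beta-\beta^*$, $e=x^Tg$, and $\Lambda_n=\lambda_nZ_n/n$, a constant multiple of $\lambda_nmh$. Fix a countable subset of $\mathcal F$ containing $\beta^*$ and minimizing sequences for $R$ and $V$. Given any subsequence, pass to a further one along which the following hold almost surely: the convergence statements for these fields, the conditions on $\lambda_n$, and the weight conditions for an exhausting sequence of compact sets.

*Step 1: controlling the coefficients.* By Lemma A.1(i) and the Poincaré inequality, $\|g-b\|_n\le CT_n(g)$ for some constant vector $b$. The strong law gives $\|b\|\le C\|x^Tb\|_n$ uniformly in $b$. Therefore
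$$\|g\|_n\le C\{T_n(g)+\|e\|_n\}. \tag{A.1}$$
On an edge, $|e_i-e_j|\le C\|g_i-g_j\|+Ch\|g_j\|$. As degrees are at most $Cm$, this and (A.1) give
$$T_n(e)\le C\{1+R_n(\hat\beta)+\|e\|_n\}. \tag{A.2}$$

*Step 2: controlling the loss.* Let $\psi(t)=t$ for the quadratic loss and $\psi(t)=\tau-I(t<0)$ for the check loss. For rational $t>0$, convexity gives
$$\ell(\varepsilon_i-e_i)-\ell(\varepsilon_i)\ge-\psi(\varepsilon_i)e_i+\xi_i^+(e_i-t)_++\xi_i^-(-e_i-t)_+,$$
where $\xi_i^+=\psi(\varepsilon_i)-\psi(\varepsilon_i-t)$ and $\xi_i^-=\psi(\varepsilon_i+t)-\psi(\varepsilon_i)$. These variables are bounded, with means at least some $c_t>0$. Apply Lemma A.1(iii) to $\psi(\varepsilon_i)$ and to the centered $\xi_i^\pm$. Truncation increases neither $T_n$ nor $\|\cdot\|_n$, so
$$\frac1n\sum_i\{\ell(\varepsilon_i-e_i)-\ell(\varepsilon_i)\}\ge c_t(\|e\|_n-t)_+-C_t\delta_n\{T_n(e)+\|e\|_n\}.$$

*Step 3: comparison.* Compare $\hat\beta$ with one of the fixed fields $\beta\in\mathcal F$, whose residuals are the $\varepsilon_i$. Using (A.2), $\delta_n\to0$, and $\delta_n=o(\Lambda_n)$, we obtain
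$$\tfrac12c_t(\|e\|_n-t)_++(1-o(1))\Lambda_nR_n(\hat\beta)\le\Lambda_n\{R_n(\beta)+o(1)\}. \tag{A.3}$$
For ideal weights it follows that $\limsup R_n(\hat\beta)\le\inf_{\mathcal F}R$.

If $\Lambda_n\to0$, then (A.3) also gives $\|e\|_n\to0$. By (A.1) and Lemma A.1(i), $\hat\beta$ is relatively compact. Each limit lies in $\mathcal F$, and it minimizes $R$ by Lemma A.2. This proves Theorem 3.1(a) and the first assertion of Theorem 3.5.

*Theorem 3.1(b).* For a nonzero null field $g$, (6) gives
$$F_\kappa(\beta^*+g)-F_\kappa(\beta^*)\ge(\kappa-\kappa^*)V(g;\Omega\setminus\Gamma)>0.$$
So $\beta^*$ is the unique minimizer.

*Theorem 3.1(c).* Here $\inf_{\mathcal F}F_\kappa<F_\kappa(\beta^*)$. By lower semicontinuity, there is $\epsilon_0>0$ such that $F_\kappa(\beta)>\inf_{\mathcal F}F_\kappa$ for every $\beta\in BV$ with $\|\beta-\beta^*\|_P\le\epsilon_0$. If $\|g\|_n\le\epsilon_0$ infinitely often, Lemmas A.1(i) and A.2 produce a limit that violates this inequality.

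*Theorem 3.1(d).* The derivation of (A.3) used only $w_{ij}\ge1$. Since $T_n\le R_n\le\kappa T_n$, it gives
$$\limsup T_n(\hat\beta)\le\kappa\inf_{\mathcal F}V<V(\beta^*).$$
Repeat the argument for (c) with $V$ in place of $F_\kappa$. Without noise, $R_n(\hat\beta)\le R_n(\beta)$ for every $\lambda_n>0$, which proves Remark 2.

*Theorem 3.5(a).* For $\beta\in\mathcal F$, the intercept of $\beta-\beta^*$ is $-u^T(v-v^*)$. Hence
$$\|\beta-\beta^*\|\le(1+L)\sqrt d\,|v-v^*|. \tag{A.4}$$
Every minimizer of (7) satisfies $\alpha\int|v-v^*|\le V(\beta^*)$, and the bound follows.

*Theorem 3.5(b).* For each coordinate $k$ there is a Lipschitz vector field $\sigma_k$, tangent to $\partial\Omega$, with $|\sigma_k|\le1$ and $\int\sigma_k\cdot D\beta_k^*=|D\beta_k^*|(\Omega)$. To construct it, take the gradient of the signed distance near each component of $\Gamma$, orient it toward the larger value of $\beta_k^*$, and multiply by a cutoff in that distance.

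Let $M=\max_k\|\operatorname{div}\sigma_k\|_\infty$. Integration by parts gives
$$V(\beta)\ge\sum_k\int\sigma_k\cdot D\beta_k\ge V(\beta^*)-M\int\|\beta-\beta^*\|.$$
By (A.4), $\beta^*$ is the unique minimizer of (7) once $\alpha>M(1+L)\sqrt d$. ∎

### A.3. Proof of Theorem 3.2

We first record a test for lower bounds. Let $G$ be a bounded nonzero null field on $\Omega_1$. Suppose that near its support $\Gamma$ is Lipschitz and separates $\Omega_1$ from $\Omega_2$. Suppose also that $t\mapsto\|a-tG(u)\|$ has derivative $-s^TG(u)$ at zero, for a fixed vector $s$. Taking $g=-tG1_{\Omega_1}$ in (6) and letting $t\downarrow0$ gives
$$\kappa^*\ge\frac{\int_\Gamma s^TG}{V(G;\Omega_1)}. \tag{A.5}$$
For the $\ell_1$ norm this applies with $s=\operatorname{sign}(a)$, provided that $G_k=0$ whenever $a_k=0$.

Let $\mathbf e_k$ denote the coordinate vectors. Near the mixed point, put
$$G^0=s_k|x_l|\,\mathbf e_k+s_l|x_k|\,\mathbf e_l .$$
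There $s_kx_k=|x_k|$ and $s_lx_l=-|x_l|$. So $G^0$ is smooth and null, and $s^TG^0=\|G^0\|>0$.

(a) Let $\rho$ be the signed distance to $\Gamma$, positive in $\Omega_1$. After exchanging the two subgroups if necessary, $\Delta\rho\le-c<0$ near $u_0$. Choose a smooth cutoff $\eta$ supported there, with $\eta(u_0)=1$, and set
$$G=G^0\eta^2(1-\rho/\epsilon)_+ .$$
Each of its two nonzero coordinates has absolute value $\zeta=p(1-\rho/\epsilon)_+$, where $p\geq0$ is smooth and $|\nabla p|^2\le Cp$.

Where $0<\rho<\epsilon$ and $p>0$, write $\nabla\zeta=w+z$ with $w=-p\nabla\rho/\epsilon$ and $|z|\le|\nabla p|$. The inequality
$$|w+z|\le\frac{w\cdot(w+z)}{|w|}+\frac{|z|^2}{2|w|}$$
gives $|\nabla\zeta|\le-\nabla\rho\cdot\nabla\zeta+C\epsilon$. This layer has volume $O(\epsilon)$. Integrating by parts,
$$\int_{\Omega_1}|\nabla\zeta|\le\int_\Gamma\zeta+\int_{\Omega_1}\zeta\,\Delta\rho+C\epsilon^2\le\int_\Gamma\zeta-c'\epsilon+C\epsilon^2$$
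with $c'>0$. Sum over the two coordinates. For small $\epsilon$, the ratio in (A.5) exceeds 1.

(b) Choose orthonormal coordinates $(t_1,t_2,t')$ centered at $u_0$, so that locally $\Omega_1=\{0<t_2<t_1\tan\vartheta\}$ and the face $t_2=0$ lies in $\partial\Omega$. Take
$$G=G^0\,I\{t_1<\epsilon^2,\ \|t'\|_\infty<\epsilon\},$$
and put $A_\epsilon=\|G^0(u_0)\|\,\epsilon^2(2\epsilon)^{d-2}$. The numerator in (A.5) is $(1+o(1))A_\epsilon/\cos\vartheta$. In the denominator, the face $t_1=\epsilon^2$ contributes $(1+o(1))A_\epsilon\tan\vartheta$, and all other terms are $O(\epsilon^{d+1})$. The ratio tends to $1/\sin\vartheta$. ∎

### A.4. Proof of Theorem 3.3

(a) Let $\Omega_1$ be the smaller subgroup, with probability $\exp(-M)$, so that $\log2\le M\le cq$. For the $q$ differing slopes, put $t_k=s_ku_k/L$ and $S=\sum_kt_k$. Define
$$G_k=s_k(|t|^2-St_k)$$
for these coordinates, and set the others to zero. Then $x^TG=0$, and $\chi:=s^TG=q|t|^2-S^2\ge0$. Differentiation gives
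$$L|\nabla\chi|=2\sqrt{q\chi}\le2q^{3/2},\qquad L|\nabla G_k|\le3\sqrt q+|S|.$$

All constants in the rest of this part are absolute. By Hoeffding's inequality, $\mathrm E\exp\{W^2/(Cq)\}\le2$ for both $W=S$ and $W=|t|^2-q/3$. Jensen's inequality then gives $\mathrm E(W^2\mid u\in\Omega_1)\le CqM$. For small $c$, it follows that
$$\int_{\Omega_1}\chi\ge\tfrac14q^2|\Omega_1|,\qquad V(G;\Omega_1)\le Cq^{3/2}\sqrt M\,|\Omega_1|/L .$$

A subset of the unit cube with volume $p\le1/2$ has relative perimeter at least $c_1p\sqrt{\log(1/p)}$, where $c_1>0$ is independent of the dimension. This is the Gaussian-type isoperimetric inequality for the cube; see Barthe and Maurey (2000). Rescale it, apply it to the level sets of $\chi1_{\Omega_1}$, and use the coarea formula:
$$\int_\Gamma\chi+\int_{\Omega_1}|\nabla\chi|\ge\frac{c_1\sqrt M}{2L}\int_{\Omega_1}\chi .$$
Thus $\int_\Gamma\chi\ge(c_1\sqrt Mq^2/8-2q^{3/2})|\Omega_1|/L$. Since $q\ge(\log2)/c$, the second term is at most half the first when $c$ is small. Now (A.5) gives the claim, after decreasing $c$ if necessary.

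(b) We may take $\Omega_1=\{u\in\Omega:u_1>0\}$. The null field $G=(-\sum_{k\ge1}s_ku_k,s_1,\ldots,s_d)$ has
$$\int_\Gamma s^TG=q(2L)^{d-1},\qquad V(G;\Omega_1)=\sqrt q\,L(2L)^{d-1}.$$
This gives the lower bound.

For the upper bound, let $g=(g_0,\ldots,g_d)$ be null, and put $W=\sum_{k\ge1}|Dg_k|(\Omega_1)$. Integrals over $\Gamma$ below use traces from $\Omega_1$. Differentiating $g_0=-\sum_{k\geq1}u_kg_k$ gives
$$\int_{\Omega_1}|(g_1,\ldots,g_d)|\le|Dg_0|(\Omega_1)+LW.$$
Integrating $D_1g_k$ against $1-u_1/L$ gives
$$\Big|\int_\Gamma g_k-\frac1L\int_{\Omega_1}g_k\Big|\le|Dg_k|(\Omega_1).$$
For $k\ge2$, the vector field
$$-(1-u_1/L)\,u_k\,\mathbf e_1+\frac{L^2-u_k^2}{2L}\,\mathbf e_k$$
is divergence-free and has length at most $L$. Its outward normal component is $u_k$ on $\Gamma$ and zero on the other faces of $\Omega_1$. Hence $|\int_\Gamma u_kg_k|\le L|Dg_k|(\Omega_1)$, and so $|\int_\Gamma g_0|\le LW$. Combining the three bounds,
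$$\Big|\int_\Gamma s^Tg\Big|\le\frac{\sqrt q}L|Dg_0|(\Omega_1)+(\sqrt q+1+L)W .$$
The same holds on $\Omega_2$. By convexity of the norm, the numerator of $\kappa^*$ in (6) is at most the sum of the two left-hand sides. ∎

### A.5. Proof of Theorem 3.4

We use only vectors with zero intercept, and restrict the norm to them. By John's (1948) theorem, after a linear change of slope coordinates we have $\|v\|\le|v|$ for all $v$, and there is a finitely supported random vector $a$ with
$$\|a\|=|a|=1,\qquad\mathrm E\,aa^T=I/d.$$
At each such $a$, the restricted norm touches $|\cdot|$ from below. It is therefore differentiable there, with gradient $a$.

Make the dual change in $u$, so that $u^Tv$ is preserved. Up to a constant factor that cancels in (6), $V(\beta;A)=\int_{\mathcal Z}\|D_z\beta\|(A)\,dz$ for an ellipsoid $\mathcal Z$.

Let $\nu$ be uniform on the unit sphere and independent of $a$. Take $\Omega_1=\{u\in\Omega:\nu^Tu>0\}$ and $b_1-b_2=a$. With $\hat u=u/|u|$, put
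$$G=a-(a^T\hat u)\hat u,\qquad\omega_z(u)=|\partial_z\hat u|,\qquad H=\int_{\mathcal Z}\int_\Omega\omega_z\,du\,dz .$$
Since $d\ge2$, $H$ is finite and positive, and $G$ is a bounded null field.

The random hyperplane cuts a segment with probability equal to the angle it subtends at the origin, divided by $\pi$, as in Goemans and Williamson (1995). Applying this along lines parallel to $z$ gives
$$\mathrm E|D_z1_{\Omega_1}|=\pi^{-1}\omega_z\,du .$$
Also $\mathrm E\,a^TG(u)=1-1/d$. So the numerator in (A.5), which is $\int_{\mathcal Z}\int_\Omega a^TG\,d|D_z1_{\Omega_1}|\,dz$, has mean $(1-1/d)H/\pi$.

Write $\partial_z\hat u=\omega_z\hat w$, where $\hat w$ is a unit vector orthogonal to $\hat u$. Then
$$\partial_zG=-\omega_z\{(a^T\hat w)\hat u+(a^T\hat u)\hat w\},\qquad\mathrm E\|\partial_zG\|\le\omega_z\sqrt{2/d}.$$
Each nonzero point lies in $\Omega_1$ with probability $1/2$. So the denominator in (A.5) has mean at most $H/\sqrt{2d}$. Some realization of $(a,\nu)$ therefore has ratio at least $\sqrt{2d}\,(1-1/d)/\pi$, which is the first bound.

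For the second, take $\beta=\beta^*-G1_{\Omega_1}\in\mathcal F$. Its jump across $\Gamma$ has norm at most $|a^T\hat u|$, whose mean is at most $d^{-1/2}$. Thus
$$\mathrm EV(\beta)\le\frac H{\pi\sqrt d}+\frac H{\sqrt{2d}},\qquad\mathrm EV(\beta^*)=\frac H\pi .$$
Some realization has $V(\beta^*)/V(\beta)\ge\sqrt d/(1+\pi/\sqrt2)$. ∎

### A.6. Proof of Proposition 4.1

(a) Every member of $\mathcal F$ has the form $\beta^*+\phi(u)(u,-1)$ with $\phi\in BV$. Let $\phi_\pm=\phi(1\pm)$. The jump at 1 has norm $2|2-\phi_++\phi_-|$. Comparing values at the endpoints gives
$$|D\phi|+\tfrac12|D(u\phi)|\ge\begin{cases}|\phi_+|/2&\text{on }(1,2),\\3|\phi_-|/2&\text{on }(-2,1).\end{cases}$$
Therefore
$$F_\kappa\ge2|2-\phi_++\phi_-|+\frac\kappa2\big\{|\phi_+|+3|\phi_-|+|D(u\phi)|(\Omega\setminus\Gamma)\big\}.$$
At $\kappa=4$ the right side is at least $4=F_4(\beta^*)$, so $\kappa^*\le4$.

For $\kappa<4$ the right side is at least $\kappa$. Equality forces $\phi_-=0$, $\phi_+=2$, and $u\phi$ constant on each side of 1. This is the field $\beta^\circ$, and indeed $F_\kappa(\beta^\circ)=\kappa$. Hence $\beta^\circ$ is the unique minimizer for $\kappa<4$. It follows that $\kappa^*=4$, $\inf_{\mathcal F}V=1$, and $\kappa_0=4$.

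(b) Along a subsequence as in Section A.2, $\hat\beta\to\beta^\circ$ and $T_n(\hat\beta)\to V(\beta^\circ)$. The field $\beta^\circ$ is Lipschitz. For an open interval $I$, Lemma A.1(ii) on $\Omega\setminus\bar I$ therefore gives
$$\limsup T_n(\hat\beta;I)\le C|I|.$$
Since $d=1$, $Z_n$ is of order $m^2$. The proof of Lemma A.1(i) then bounds two quantities by $CT_n(\hat\beta;I)$: the oscillation of the histogram over the cells in $I$, and the mean deviation from the histogram within any one such cell.

Cover $\Omega$ by finitely many short overlapping intervals, and use the $L^1$ convergence of the histogram. This shows that the mean of $\|\hat\beta_j-\beta^\circ(u_j)\|$ within a cell tends to zero, uniformly over cells. So for fixed $\epsilon>0$, uniformly in $i$, only $o(m)$ neighbors of $i$ have error greater than $\epsilon$.

Suppose that $|\hat\beta_{ik}-\beta_k^\circ(u_i)|>2\epsilon$ for some $i,k$. Move this one coordinate toward $\beta_k^\circ(u_i)$. The penalty falls at rate at least $\lambda_n\{m-o(m)\}$, while the check loss rises at rate at most 2. By (C3), $\lambda_nm\to\infty$, which contradicts optimality.

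This proves uniform convergence. Edges have length at most $3h$, so $\max_{i\sim j}\|\hat\beta_i-\hat\beta_j\|\to0$, and eventually every weight in (3) equals $B_w$.

(c) At $\beta^\circ$, the functional (7) equals $1+2\alpha\log2$. This is less than 4 when $\alpha<\alpha^*:=3/(2\log2)$. By lower semicontinuity, the minimizers are then at positive distance from $\beta^*$.

For the converse, first consider $(1,2)$. Put $z=\inf|u\phi|$ and $y=2|\phi(2-)|\ge z$. Then
$$|D(u\phi)|\ge|\phi_+|+y-2z,\qquad|D\phi|\ge|\phi_+|-y/2,\qquad\alpha^*\int|\phi|\ge3z/2,$$
and the three terms sum to at least $2|\phi_+|$. On $(-2,1)$, the function $u\phi$ vanishes at zero, so
$$|D(u\phi)|\ge|\phi_-|+2|\phi(-2+)|,\qquad|D\phi|\ge|\phi_-|-|\phi(-2+)|.$$
These sum to at least $2|\phi_-|$. Adding the jump at 1 shows that (7) is at least $4+(\alpha-\alpha^*)\int|\phi|$. For $\alpha>\alpha^*$, its unique minimizer is $\beta^*$. ∎
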